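# Causal Lists with Extra Boundaries: Completeness and Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal input list names one tail boundary for each variable, and the four semi-graphoid axioms derive all of its consequences. When a distribution is not strictly positive, a variable may have several boundaries, none of which makes the others redundant. This paper determines how many can be added to the list, for a fixed ordering and finite domains. If no directed path carries more than one extra boundary, the four axioms remain complete, implication is decidable in polynomial time, and errors measured by mutual information obey a linear bound. Two extra boundaries, given to the last variable or to the last two, destroy these guarantees. Implication becomes PSPACE-complete, no finite set of sound rules without auxiliary variables is complete, and no linear error bound need exist. The results on implication hold for both probabilistic and database dependencies.

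## INTRODUCTION

Probabilistic reasoning and database design both work with statements $I(X,Z,Y)$, read "$X$ and $Y$ are independent given $Z$". For a distribution this means conditional independence. For a relation it is an embedded multivalued dependency: whenever two tuples agree on $Z$, some tuple agrees with the first on $XZ$ and with the second on $YZ$. Both readings obey the *semi-graphoid* axioms:

| | | |
|---|---|---|
| symmetry | $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$ | (1.a) |
| decomposition | $I(X,Z,YW)\Rightarrow I(X,Z,Y)$ | (1.b) |
| weak union | $I(X,Z,YW)\Rightarrow I(X,ZY,W)$ | (1.c) |
| contraction | $I(X,ZY,W)\ \&\ I(X,Z,Y)\Rightarrow I(X,Z,YW)$ | (1.d) |

Fix an ordering of the variables. A set $B$ of predecessors of $k$ is a *tail boundary* of $k$ if $I(k,B,R)$ holds, where $R$ contains the other predecessors. One such triplet for each variable forms a *stratified protocol*, or causal input list. It generates the directed acyclic graph (DAG) whose parent sets are the boundaries.

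Verma and Pearl [1988] proved that a triplet can be derived from a protocol by (1) exactly when it is d-separated in this DAG. No other triplet is implied, and the test takes linear time [Geiger and Pearl, 1988], [Geiger, Verma and Pearl, 1990]. The inference is also stable. Write $h(T)$ for the conditional mutual information of a triplet $T$, and $h(L)$ for its sum over a list $L$. If $T$ is d-separated in the DAG of a protocol $L$, then $h(T)\le h(L)$ in every distribution [Kenig, 2021].

In counting protocols, Verma and Pearl note that one ordering can admit many choices of boundaries. For strictly positive distributions this does not matter, because the intersection of two boundaries is again a boundary [Pearl, 1988]. For relations, and for distributions with zeros, the intersection may fail to be one [Statnikov et al., 2013]. A protocol must then discard part of what is known. This paper asks how much of it can be kept.

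Unrestricted lists of triplets have no finite axiomatization [Sagiv and Walecka, 1982], [Studený, 1992], and need not admit linear error bounds [Kaced and Romashchenko, 2013], [Kenig and Suciu, 2020]. The fusion of several networks into one has been studied in [Matzkevich and Abramson, 1992] and [del Sagrado and Moral, 2003]. The closest result is that of Li [2024]: implication from two DAGs is undecidable when no common ordering is required.

Here all triplets share one ordering, and the point of failure is located exactly. Call a list *flat* if no directed path carries more than one extra boundary. Every list with a single extra boundary is flat.

| | flat, with $r$ extra boundaries | two extra boundaries, worst case |
|---|---|---|
| inference rules | (1) is complete (Theorem 2) | no finite set is complete (Theorem 5) |
| implication | polynomial time (Theorem 2) | PSPACE-complete (Theorem 4) |
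| error bound | $h(T)\le(r+1)h(L)$ (Theorem 2) | no constant factor (Theorem 3) |

## REDUNDANT PROTOCOLS

The variables are $1,\dots,n$, and $v_k$ is the value of $k$. Domains are finite but of unrestricted size. A *list* $L$ gives each variable a nonempty family of boundaries, and stands for the corresponding triplets. Every boundary of a variable beyond its first is *extra*. The list *implies* $T$ if every distribution satisfying $L$ satisfies $T$.

The graph of $L$ has an arc $j\to k$ when $j$ lies in some boundary of $k$. The set $An(A)$ consists of $A$ and its ancestors. In the definition of flatness, a single vertex counts as a path.

This section allows two liberties, which are needed only for Theorem 5. A list may declare a variable *deterministic*, that is, a function of its predecessors. Also, the sets in $I(X,Z,Y)$ may overlap. The statement then still means
$$P(\xi,\zeta)\,P(\eta,\zeta)=P(\xi,\eta,\zeta)\,P(\zeta) \tag{2}$$
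for all values $\xi,\eta,\zeta$ of $X,Y,Z$. Later sections use these liberties only where they say so.

The first lemma is the familiar representation by response variables [Balke and Pearl, 1994], arranged to respect all boundaries at once.

**Lemma 1:** A distribution satisfies $L$ if and only if it can be generated from independent finite random variables $u_1,\dots,u_n$ so that, for each $k$ and each boundary $B$ of $k$, $v_k$ is a function of $v_B$ and $u_k$ (of $v_B$ alone if $k$ is deterministic).

**Proof:** In such a representation $u_k$ is independent of the predecessors of $k$. The distribution of $v_k$ given them therefore depends only on $v_B$.

Conversely, let $u_k$ consist of one independent sample from each distribution $P(v_k\mid v_1,\dots,v_{k-1})$ that occurs with positive probability. Let $v_k$ be the sample from the distribution that the predecessors select. By the triplet for $B$, this selection is determined by $v_B$. If $k$ is deterministic, $u_k$ is constant. QED.

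Values of $u_k$ with probability zero are discarded, so these functional relations hold at every point of the product space.

Fix a conditioning set $Z$. Let $\mathbf 0$ and $\mathbf 1$ be the constant vectors of $\{0,1\}^n$, and let $\bar s$ be the complement of $s$. Define equivalence relations $\approx_k$ and $\sim_k$ on $\{0,1\}^n$ by recursion on $k$. Here $s\sim_A t$ means that $s\sim_j t$ for all $j\in A$.

- The relation $\approx_k$ is generated by the relations $\sim_B$, where $B$ ranges over the boundaries of $k$.
- To obtain $\sim_k$, split each class of $\approx_k$ according to coordinate $k$, unless $k$ is deterministic. Then, if $k\in Z$, merge the classes of $\mathbf 0$ and $\mathbf 1$.

By induction, complementing both vectors preserves each relation. Also, $\sim_k$ ignores all coordinates outside $An(k)$, and $\approx_k$ ignores coordinate $k$ as well. A *witness* for $I(X,Z,Y)$ is a vector $s$ with $s\sim_{XZ}\mathbf 0$ and $s\sim_{YZ}\mathbf 1$.

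The relation $\approx_k$ is the common information of the boundaries in the sense of Gács and Körner [1973]; see [Boege, 2025] for its connection with independence. The next proof adapts the cut-and-paste argument of communication complexity [Bar-Yossef et al., 2004]. Its counterexample is in the spirit of the chase [Maier, Mendelzon and Sagiv, 1979].

**Theorem 1:** The following are equivalent, and can be decided in polynomial space.

(a) $L$ implies $I(X,Z,Y)$.

(b) Every finite relation satisfying $L$ satisfies $I(X,Z,Y)$.

(c) $I(X,Z,Y)$ has a witness.

**Proof:** Assume (c), with witness $s$, and represent a distribution satisfying $L$ as in Lemma 1. Let $\omega,\omega'$ be values of $(u_1,\dots,u_n)$ that give $Z$ the same value. For $t\in\{0,1\}^n$, let $\omega^t$ take its $j$-th coordinate from $\omega$ if $t_j=0$, and from $\omega'$ otherwise.

By induction on $k$, $t\sim_k t'$ implies $v_k(\omega^t)=v_k(\omega^{t'})$. Indeed, a step along some $\sim_B$ preserves $v_B$. If $t_k=t'_k$, coordinate $k$ can be held fixed along a chain of such steps, so $v_k$ is preserved. For deterministic $k$ that coordinate is irrelevant. The merging of $\mathbf 0$ with $\mathbf 1$ is harmless because $\omega$ and $\omega'$ agree on the value of $Z$.

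Thus $\omega^s$ has the $XZ$-value of $\omega$ and the $YZ$-value of $\omega'$, while $\omega^{\bar s}$ has the reverse. The map $(\omega,\omega')\mapsto(\omega^s,\omega^{\bar s})$ is an involution that preserves the probability of a pair of independent samples. On pairs with equal $Z$-values it keeps the values of $X$ and $Z$ and exchanges those of $Y$. This gives (2), and so (a).

Assume (a). Given a nonempty relation satisfying $L$, choose $v_1,v_2,\dots$ in turn, each uniformly among the values that keep the prefix extendable to a tuple. The set of choices for $v_k$ is determined by any boundary of $k$. The resulting distribution therefore satisfies $L$, and its support is the relation. Independence passes from a distribution to its support, so (b) holds.

Assume (b). Let $u$ be uniform on $\{0,1\}^n$, and let $v_k$ be the class of $u$ under $\sim_k$. By Lemma 1 this distribution satisfies $L$, and hence so does its support. The tuples produced by $\mathbf 0$ and $\mathbf 1$ agree on $Z$. The third tuple promised by (b) is produced by a witness.

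Finally, deciding $\approx_k$ is a reachability problem on $\{0,1\}^n$ whose edges are tested by calls to $\sim_j$ with $j<k$. The recursion of Savitch [1970] solves it with $O(n^2)$ bits in addition to the space for one edge test. There are at most $n$ nested levels, and the candidate witnesses can be tried one at a time. QED.

## FLAT LISTS

Flat lists can say more than any one of their protocols. If $a$ and $b$ are independent and $w$ has the boundaries $\{a\}$ and $\{b\}$, then $w$ is independent of both, although neither DAG shows this. The remedy is a new protocol, built for the conditioning set at hand.

Call an arc *live* if its tail is outside the conditioning set. In a DAG, $Z$ d-separates $X$ from $Y$ exactly when it separates them in the moral graph of $An(XYZ)$ [Lauritzen et al., 1990]. This gives the following *colouring test*: d-separation holds if some two-colouring gives $X$ one colour, gives $Y$ the other, and is constant on every live arc with head in $An(XYZ)$.

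Suppose every variable in $An(k)$ has a single boundary. Let $W_k$ be the subspace of $GF(2)^n$ consisting of the vectors $d$ that are constant on every live arc with head in $An(k)$ and, if $k\notin Z$, have $d_k=0$.

**Lemma 2:** For such $k$, $s\sim_k t$ implies $s+t\in W_k$, and $t\in W_k$ implies $t\sim_k\mathbf 0$.

**Proof:** Induct on $k$. Since $W_k$ is a subspace, it suffices for the first claim to check the pairs that generate $\sim_k$. If $k\in Z$, then $\mathbf 1\in W_k$. If $s_k=t_k$ and $s\sim_j t$ for every parent $j$, then $s+t$ lies in each $W_j$ and vanishes at $k$ and at the parents outside $Z$. It therefore lies in $W_k$.

For the second claim let $t\in W_k$. If $t_k=0$, then $t\in W_j$ for every parent $j$, so $t\sim_k\mathbf 0$. If $t_k=1$, then $k\in Z$ and $\bar t\in W_k$. Hence $\bar t\sim_k\mathbf 0$, and so $t\sim_k\mathbf 1\sim_k\mathbf 0$. QED.

Now let $L$ be flat, and let $w$ have two boundaries $B_1,B_2$. Every variable in $N=An(B_1B_2)$ has only one. Put $Z'=Z\cap N$. Call $C\subseteq N$ *closed* if the following hold for every live arc $i\to k$ in $N$:

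- $k\in C$ implies $i\in C$;
- if $k\in An(Z')$, then $i\in C$ implies $k\in C$.

For $\rho=1,2$, let $C_\rho$ be the smallest closed set containing $B_\rho\setminus Z$. Define
$$B^*=Z'\cup(C_1\cap C_2).$$
Replacing the two boundaries of every such $w$ by its $B^*$ gives a protocol $L_Z$.

**Theorem 2:** Let $L$ be a flat list with $r$ extra boundaries, and let $T=I(X,Z,Y)$. The following are equivalent.

(a) $L$ implies $T$.

(b) $T$ is d-separated in the DAG of $L_Z$.

(c) $T$ can be derived from $L$ by (1).

They can be tested in time $O((r+1)|L|)$, where $|L|$ is the size of the list. When they hold, $h(T)\le(r+1)h(L)$ in every distribution.

**Proof:** The axioms are sound, so (c) implies (a).

**(b) implies (c):** By the theorem of Verma and Pearl it is enough to derive the triplet of each $B^*$. Put $A_\rho=Z'\cup C_\rho$, $D_1=A_1\setminus A_2$ and $D_2=A_2\setminus A_1$. Then $B_\rho\subseteq A_\rho$, $A_1\cap A_2=B^*$ and $An(A_1A_2)=An(Z')\cup C_1\cup C_2$.

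Colour the variables by membership in $C_1$. Consider an arc $i\to k$ with $k\in An(A_1A_2)$ and $i\notin B^*$. If $k\in An(Z')\cup C_1$, its ends have the same colour because $C_1$ is closed. If $k\in C_2\setminus C_1$, then $i\in C_2\setminus B^*$, so $i\notin C_1$. By the colouring test, $I(D_1,B^*,D_2)$ is d-separated in the DAG of any protocol contained in $L$. It is therefore derivable.

Let $U$ be the set of predecessors of $w$. Weak union gives $I(w,A_\rho,U\setminus A_\rho)$, and hence $I(w,B^*D_2,D_1)$. Contraction with $I(D_1,B^*,D_2)$, followed by decomposition, gives $I(w,B^*,D_1)$. Contraction with $I(w,A_1,U\setminus A_1)$ then gives $I(w,B^*,U\setminus B^*)$.

**(a) implies (b):** The main step is that, for $w$ as above,
$$t\approx_w\mathbf 0\ \text{ and }\ t\sim_Z\mathbf 0\quad\Longrightarrow\quad t\sim_{B^*}\mathbf 0. \tag{3}$$
By Lemma 2, $t=d^1+d^2$, where $d^\rho\in W_j$ for all $j\in B_\rho$. Take a live arc with head in $An(Z')$. The vector $t$ is constant on it. The head lies in $An(B_1)$ or in $An(B_2)$, so one of $d^1,d^2$ is constant on it, and therefore both are.

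It follows that the zeros of $d^\rho$ within $An(B_\rho)\cup An(Z')$ form a closed set containing $B_\rho\setminus Z$. So $d^\rho$ vanishes on $C_\rho$, and $t$ vanishes on $C_1\cap C_2$. For $j\in C_1\cap C_2$ we have $An(j)\subseteq(C_1\cap C_2)\cup An(Z')$, and consequently $t\in W_j$. Lemma 2 now gives (3).

Let $s$ be a witness for $L$, and mark the relations of $L_Z$ with a star. Both $s$ and $\bar s$ satisfy $t\sim_Z\mathbf 0$. We claim, by induction on $k$, that $t\sim_k\mathbf 0$ implies $t\sim^*_k\mathbf 0$ for both $t=s$ and $t=\bar s$.

By complementation it is enough to show that $t\approx_k\mathbf 0$ implies $t\approx^*_k\mathbf 0$. If $k$ has one boundary, apply the induction hypothesis to its members. If it has two, apply (3) first. This proves the claim, so $s$ is a witness for $L_Z$. By Lemma 2, $s$ passes the colouring test in the DAG of $L_Z$.

**The bounds:** Each $C_\rho$ is found by one graph search, which gives the running time. For the error bound, the chain rule gives
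$$h(w,B^*,U\setminus B^*)\le h(D_1,B^*,D_2)+h(w,A_2,D_1)+h(w,A_1,U\setminus A_1).$$
The last two terms are at most the values of $h$ on the two triplets of $w$ in $L$. Kenig's inequality, applied on $N$, bounds the first term by the sum of $h$ over the triplets of the variables with one boundary. Summing over $w$ gives $h(L_Z)\le(r+1)h(L)$. Kenig's inequality for $L_Z$ finishes the proof. QED.

## TWO EXTRA BOUNDARIES

A list with two extra boundaries can fail to be flat in two ways. Either one variable has three boundaries, or two variables on a directed path have two each. The constructions below cover both.

Suppose the last variable $x$ of $L$ has the boundaries $B_0,B_1,B_2$, and every other variable has one. The *split list* $L^+$ inserts a variable $w$ just before $x$. It gives $w$ the boundaries $B_0,B_1$, and gives $x$ the boundaries $\{w\},B_2$. Two facts connect the lists.

**(S1)** If a distribution satisfies $L$, and $x$ is a function of each $B_\rho$, then setting $w=x$ gives a distribution satisfying $L^+$.

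**(S2)** Every triplet implied by $L$ is implied by $L^+$. Indeed, let $U$ be the set of predecessors of $w$. Under $L^+$, the distribution $P(x\mid U)$ depends only on $B_2$. It also equals $\sum_wP(x\mid w)P(w\mid U)$, so it depends only on $B_0$, and only on $B_1$.

The smallest construction has six variables, in the order $a,b,c,p,q,x$:

| variable | $a,b,c$ | $p$ | $q$ | $x$ |
|---|---|---|---|---|
| boundaries | $\emptyset$ | $ab$ | $bc$ | $pc,\ ac,\ aq$ |

**Theorem 3:** This list $L$ implies $T=I(x,pq,abc)$, but no constant $\lambda$ satisfies $h(T)\le\lambda h(L)$ in all distributions. In particular, $T$ cannot be derived by (1). The same holds for $L^+$.

**Proof:** Take $Z=\{p,q\}$. In the coordinates $abcpq$,
$$00000\ \sim_{pc}\ 11010\ \sim_{ac}\ 10010\ \sim_{aq}\ 11111 .$$
So $111110$ is a witness for $T$.

Let $a,b,c$ be independent bits, with probabilities proportional to $\epsilon^{a+c+2(1-b)}$. Put $p=a-b$, $q=b-c$ and $x=ac$. Every triplet of $L$ holds, except those for the boundaries $pc$ and $aq$.

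The value of $pc$ determines $x$ unless $abc\in\{001,111\}$, and these two points have weights $\epsilon^3$ and $\epsilon^2$. The same is true of $aq$ and $\{100,111\}$. Thus $h(L)=O(\epsilon^3\log(1/\epsilon))$.

However, $pq$ does not distinguish $000$ from $111$. These points both have weight $\epsilon^2$, and they give different values of $x$. So $h(T)=(2+o(1))\epsilon^2$ bits, and $h(T)/h(L)\to\infty$ as $\epsilon\to0$.

In each axiom of (1), $h$ of the conclusion is at most the sum of $h$ over the antecedents. A derivation would therefore supply a constant $\lambda$. For $L^+$, use (S2) and set $w=x$, which leaves the value of $h(L)$ unchanged. QED.

## SWITCHING SYSTEMS

The remaining lower bounds make the three boundaries of $x$ simulate a computation.

A *switching system* $\Sigma$ has a set $S$ of *bits* and a set of *rules*. A rule $r$ has a bit $c_r$, a *colour* in $\{0,1,2\}$, and some subsets of $S$ called its *guards*. Let $F_\rho$ be the set of bits with no rule of colour $\rho$. Two conditions are imposed:

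- A bit has at most one rule of each colour.
- The guards of a rule of colour $\rho$ are subsets of $F_\rho$.

A *state* assigns 0 or 1 to every bit. A rule is *enabled* when the state is constant on each of its guards, and a *move* flips the bit of an enabled rule. Reversing or complementing a sequence of moves gives another such sequence. The system is *solvable* if moves lead from $\mathbf 0$ to $\mathbf 1$.

The list $L(\Sigma)$ has the following variables, in this order:

1. the bits, with empty boundaries;
2. for each guard $E$ of each rule, a separate *guard variable* with boundary $E$;
3. for each rule $r$, a *gate* $g_r$, whose boundary consists of $c_r$ and the guard variables of $r$;
4. a variable $x$ with the three boundaries $B_\rho=F_\rho\cup\{g_r: r\text{ has colour }\rho\}$.

Let $G$ be the set of guard variables and gates. Given a conditioning set $Z$, call a rule $r$ *open* if $g_r\in Z$ and each guard of $r$ either is contained in $Z$ or has its variable in $Z$.

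**Lemma 3:** $s\approx_x t$ if and only if moves of open rules lead from the restriction of $s$ to $S\setminus Z$ to that of $t$, when each guard $E$ is replaced by $E\setminus Z$.

**Proof:** For a bit $c\in Z$ the relation $\sim_c$ has a single class, so all relations ignore coordinate $c$. A guard variable or gate of one colour is not an ancestor of the boundaries of the other colours. Hence $\approx_x$ ignores every coordinate outside $S\setminus Z$.

Suppose $s\sim_{B_\rho}t$. Then $s$ and $t$ agree on $F_\rho\setminus Z$. If they differ at a bit $c\notin Z$, then $c$ has a rule $r$ of colour $\rho$, and $s\sim_{g_r}t$ holds although $s\approx_{g_r}t$ fails. So $g_r\in Z$, and the two vectors lie in the two classes that were merged.

After exchanging $s$ and $t$ if necessary, we thus have $s\sim_e\mathbf 0$ and $t\sim_e\mathbf 1$ for each guard variable $e$ of $r$. Let $E$ be its guard. If $e\in Z$, then $s$ is constant on $E\setminus Z$. If $e\notin Z$, then $s$ is 0 and $t$ is 1 on $E\setminus Z$, which must therefore be empty. Thus $r$ is open and enabled. The differing bits can be flipped one at a time, since none belongs to $F_\rho$.

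Conversely, let an open rule $r$ of colour $\rho$ flip $c_r$ from 0 to 1. Extend the two states to vectors $s,t$ as follows.

- At $g_r$, and at the guard variables of $r$ outside $Z$, let $s$ be 0 and $t$ be 1.
- At a guard variable of $r$ in $Z$, give both the common value of the state on $E\setminus Z$ (any value if that set is empty).
- Let them agree at all remaining coordinates.

Then $s\sim_{g_r}\mathbf 0\sim_{g_r}\mathbf 1\sim_{g_r}t$. The vectors agree on the ancestors of the other members of $B_\rho$, so $s\sim_{B_\rho}t$. QED.

The system also defines a distribution $P(\Sigma)$. The bits are independent and uniform. A guard variable equals $*$ if the state is constant on its guard, and otherwise equals the restriction of the state to the guard. A gate $g_r$ equals $*$ if $r$ is enabled, and otherwise equals $c_r$. Finally, $x$ indicates whether the state can be reached from $\mathbf 0$.

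Two states with the same value of $B_\rho$ differ only at bits of enabled rules of colour $\rho$. So $x$ is a function of each $B_\rho$, and $P(\Sigma)$ satisfies $L(\Sigma)$.

**Lemma 4:** If $\Sigma$ is solvable, then $L(\Sigma)$ implies $I(x,G,S)$. If not, the support of $P(\Sigma)$ violates $I(x,G,S)$.

**Proof:** With $Z=G$ every rule is open. If $\Sigma$ is solvable, Lemma 3 gives $\mathbf 1\approx_x\mathbf 0$, and the vector that is 1 everywhere except at $x$ is a witness. Otherwise the two constant states agree on $G$ and differ on $x$, although $x$ is a function of $S$. QED.

The counterexample can be made binary. Replace each guard variable by the indicator of $*$, and replace $*$ by 0 in each gate. The value of $F_\rho$ still shows which rules of colour $\rho$ are enabled, so $x$ remains a function of $B_\rho$.

The obstacle in programming such a system is that it has no constants: in the state $\mathbf 0$ every rule is enabled. This is overcome by a three-coloured version of the twisted ring counter.

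The *clock* of length $m\ge4$ has bits $c_1,\dots,c_m$. Bit $c_j$ has one rule, of colour $j\bmod 3$. Its *left guard* $E_j$ consists of the earlier bits of the other two colours, and its *right guard* $E'_j$ of the later bits of those colours. Put $\theta_j=1^j0^{m-j}$. The sequence $\theta_0,\dots,\theta_m$ solves the clock.

**Lemma 5:** Every solution of the clock, after being complemented and reversed if necessary, contains a segment from $\theta_1$ to $\theta_{m-1}$ whose inner states all lie among $\theta_2,\dots,\theta_{m-2}$.

**Proof:** Let $2\le j\le m-2$. In $\theta_j$, the right guard of each bit before $c_j$ contains a 1 and a 0. So does the left guard of each bit after $c_{j+1}$. Hence the only moves lead to $\theta_{j-1}$ and $\theta_{j+1}$.

Call a state *low* if all its ones have the same colour. A move from a low state to a state that is not low turns on some $c_j$ while ones of another colour are present. If such a one precedes $c_j$, then $E_j$ consists entirely of ones. This forces $j=2$, since for $j\ge3$ the guard contains both other colours. Similarly, if such a one follows $c_j$, then $j=m-1$. The move is therefore $\theta_1\to\theta_2$ or $\bar\theta_{m-1}\to\bar\theta_{m-2}$.

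Consider the last low state of the solution. If it is $\theta_1$, the solution then stays among $\theta_2,\dots,\theta_{m-2}$ until it reaches $\theta_{m-1}$. If it is $\bar\theta_{m-1}$, the complemented solution leaves $\theta_{m-1}$ for the last time and stays among the same states until it reaches $\theta_1$. Reversing it gives the required segment. QED.

**Theorem 4:** Implication is PSPACE-complete for lists in which the last variable has three boundaries and every other variable has one. It is also PSPACE-complete for the corresponding split lists. Hardness persists if all variables are required to be binary.

**Proof:** Membership is part of Theorem 1. For hardness, by Lemma 4, the binary counterexample, (S1) and (S2), it suffices to show that solvability of switching systems is PSPACE-hard.

The following problem is PSPACE-complete [Gopalan et al., 2009]: given a 3-CNF formula $\varphi$ and two satisfying assignments, can one be changed into the other by single flips, passing only through satisfying assignments? By negating variables, assume that the assignments are $\mathbf 0$ and $b$.

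**step-1 (constant endpoints):** Introduce variables $\alpha,\beta$. Replace each clause $C$ by $C\vee\alpha$, and add $\neg\alpha\vee\beta$. For each variable of $\varphi$, add $\alpha\vee\neg\beta\vee\ell$, where $\ell$ is its literal that is true in $b$.

The satisfying assignments are now those of $\varphi$ when $\alpha\beta=00$, only $b$ when $\alpha\beta=01$, and all assignments when $\alpha\beta=11$. So the question becomes whether $\mathbf 0$ is connected to $\mathbf 1$. Every clause is *mixed*, meaning that it has both a positive and a negative literal.

**step-2 (three colours):** Consider a clause $C\vee C'$, where $C$ has a negative literal, $C'$ has a positive one, and they share no variable. It may be split into the mixed clauses $C\vee y$ and $\neg y\vee C'$, with $y$ new.

Splitting preserves the question. New solutions project to old ones, and each old solution has either one extension or two adjacent ones. Adjacent old solutions admit a common value of $y$, because one flip cannot change both $C$ and $C'$.

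Split each clause of four literals into two of three, and call the variables now present *old*. Split each clause of two literals once. From each clause of three literals, split off every literal three times in succession. Each clause of three literals then has its own variables $z_0,z_1,z_2$. The variable $z_\rho$ is tied to an old variable $y$ by two-literal clauses on the pairs $(y,p)$, $(p,q)$, $(q,z_\rho)$, with $p,q$ new.

A flip preserves satisfaction exactly when each clause containing the flipped variable has another true literal. For $z_\rho$ this condition is a disjunction of two conjunctions, one for each $\sigma\ne\rho$, which mentions $z_\sigma$ and $q$. Give that conjunction colour $\sigma$. For every other variable the condition is a single conjunction of literals. Its colour is:

- 0 for an old variable;
- 1 for a variable introduced by splitting a two-literal clause;
- $\rho$ for $q$;
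- any colour other than 0 and $\rho$ for $p$.

A conjunction of a given colour now mentions no variable that has a conjunction of that colour. No variable has conjunctions of all three colours.

**step-3 (removing the constants):** Take the variables of the formula as *work bits*, and add a clock of length 10. A conjunction of colour $\rho$ becomes a rule of colour $\rho$ with two guards:

- its positive variables, together with those of $c_1,\dots,c_5$ whose colour is not $\rho$;
- its negative variables, together with those of $c_6,\dots,c_{10}$ whose colour is not $\rho$.

For a clock bit $c_j$ of colour $\rho$, take all work bits with no rule of colour $\rho$. Add them to its right guard if $j\le5$, and to its left guard if $j\ge6$. The result is a switching system of polynomial size.

If the formula connects $\mathbf 0$ to $\mathbf 1$, flip $c_1,\dots,c_5$, follow that path on the work bits, and flip $c_6,\dots,c_{10}$. This solves the system.

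Conversely, a solution of the system induces a solution of the clock. Complement and reverse it if necessary, and consider the segment given by Lemma 5. Inside it $c_1=c_2=1$ and $c_9=c_{10}=0$. The first guard of a work rule contains $c_1$ or $c_2$, and the second contains $c_9$ or $c_{10}$. Every work move in the segment therefore satisfies its original conjunction.

No work move is possible at $\theta_2$ or $\theta_3$, where the first guard contains both values. None is possible at $\theta_7$ or $\theta_8$, where the second does.

Up to the first arrival at $\theta_4$, the bits $c_2,c_3,c_4$ are thus flipped while the work bits stand still. Each work bit lies in the right guard of one of these three, together with $c_9$ or $c_{10}$. So all work bits are 0 at that time. In the same way, the flips of $c_7,c_8,c_9$ after the last departure from $\theta_6$ show that all work bits are then 1. The work moves in between connect $\mathbf 0$ to $\mathbf 1$ through satisfying assignments. QED.

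**Corollary 1:** For two DAGs with a common topological ordering, the independencies implied by the pair can be decided in linear time if the parent sets differ at one node. The problem is PSPACE-complete if they may differ at two nodes, and it remains in PSPACE for any number of DAGs with a common ordering.

## INFERENCE RULES

Theorem 3 leaves open whether a few further axioms would restore completeness. This section shows that they would not. As in [Sagiv and Walecka, 1982] and [Studený, 1992], the method is to exhibit a set of triplets that is closed under all short inferences.

Let $\Sigma$ be the clock of length $m=3q+1$, and let $i\in\{3,6,\dots,3q\}$. Rule $i$ has colour 0, and $E_i\cup E'_i=F_0$. For a set $H\subseteq F_0$ that meets both $E_i$ and $E'_i$, let $\Sigma_{i,H}$ be the clock with $H$ added as a third guard of rule $i$.

Whatever $H$ is, this rule is now enabled exactly when the state is constant on $F_0$. Since $c_1,c_m\in F_0$, the move between $\theta_{i-1}$ and $\theta_i$ is lost. By Lemma 5, $\Sigma_{i,H}$ is unsolvable.

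Let $P_i$ be the marginal of $P(\Sigma_{i,H})$ on the variables of $L(\Sigma)$. It does not depend on $H$. It satisfies every triplet of $L(\Sigma)$ except possibly that of $g_i$, and its support violates $I(x,G,S)$.

**Lemma 6:** Let $T=I(X,Z,Y)$, where the sets may overlap, be implied by $L(\Sigma)$ with $x$ declared deterministic. Then either $T$ holds in all but at most two of the $P_i$, or the support of every $P_i$ violates $T$.

**Proof:** Let $s$ be a witness for $T$, and write $e_j,e'_j$ for the variables of $E_j,E'_j$. A *helper* for $i$ is a member of $Z$ of the form $e_j$ with $j>i$, or $e'_j$ with $j<i$, where $j$ has colour 0. Its guard meets both $E_i$ and $E'_i$.

If $i$ has no helper and $e_i\in Z$, then $i$ is the largest index of colour 0 whose left guard variable is in $Z$. Likewise, if it has no helper and $e'_i\in Z$, it is the smallest whose right guard variable is in $Z$. Apart from at most two indices, every $i$ therefore falls under one of the cases below.

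In the first two cases $s$ is extended to a witness for $L(\Sigma_{i,H})$, again with $x$ deterministic. Let $e^*$ be the variable of the new guard. Its only proper descendants are $g_i$ and $x$, so only these three variables need checking.

**case-1:** Neither $e_i$ nor $e'_i$ is in $Z$. Take $H=F_0$ and $s_{e^*}=s_{g_i}$. If $s$ is related to a constant vector by $\sim_{g_i}$, then it equals $s_{g_i}$ on $F_0\setminus Z$, and the relation survives the addition of $e^*$.

In both systems, rule $i$ is open exactly when $g_i\in Z$ and $F_0\subseteq Z$, and its guards then impose nothing. By Lemma 3, $\approx_x$ is unchanged. So $s$ is a witness, and $T$ holds in $P_i$.

**case-2:** The index $i$ has a helper $e$, and either rule $i$ is not open or no rule of colour 1 or 2 is open. Let $H$ be the guard of $e$. Put $s_{e^*}=s_e$, and add $e^*$ to the conditioning set. In $P(\Sigma_{i,H})$ the variable $e^*$ is a copy of $e\in Z$, so this does not change the meaning of $T$.

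Now $s$ is related to both constant vectors by $\sim_{e^*}$, and any condition at $g_i$ survives. If rule $i$ is not open, $\approx_x$ is unchanged. If no rule of colour 1 or 2 is open, the bits of $F_0$ never move, so the new guard holds in every state reachable from a constant one. In either event the classes of $\mathbf 0$ and $\mathbf 1$ under $\approx_x$ are unchanged. So $T$ holds in $P_i$.

**case-3:** The index $i$ has a helper with guard $H$, rule $i$ is open, and some rule $l$ of colour 1 or 2 is open. The sets $E_i,E'_i,H,E_l,E'_l$ cover $S$. The nonempty ones are connected by overlaps. Indeed, $H$ joins the first two, whose union is $F_0$, and a nonempty guard of rule $l$ contains one of $c_1,c_2,c_{l+1},c_m$ that lies in $F_0$.

In every $P_j$, the value of $Z$ shows, for each of these sets, whether the state is constant on it and, if not, its restriction. A nonconstant state is nonconstant on one of the sets, and can then be reconstructed through the overlaps. So $Z$ determines the state, except that it may confuse $\mathbf 0$ with $\mathbf 1$.

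Consequently $T$ fails in $P_j$ exactly when the two constant states agree on $Z$, differ on $X$ and differ on $Y$. In that event the support violates $T$ as well. The tuples of the two constant states are the same for all $j$. Hence $T$ holds in every $P_j$ or is violated by every support. QED.

An *inference* consists of some antecedent triplets and a concluding triplet, all over the variables of the list. It is *sound* if it is valid for all distributions or valid for all finite relations.

**Theorem 5:** For every $\ell\ge1$ there is a list with $O(\ell)$ variables and two extra boundaries, both on the last variable, that implies a triplet which cannot be derived from it by sound inferences with at most $\ell$ antecedents each. The same holds for its split list.

**Proof:** Take $q=2\ell+1$, and let $L$ be $L(\Sigma)$ or $L(\Sigma)^+$. In the second case extend each $P_i$ by $w=x$. By (S1), any triplet implied by $L$ becomes, when $w$ is replaced by $x$, a triplet to which Lemma 6 applies.

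Let $\Gamma$ be the set of triplets that are implied by $L$ and hold in all but at most two of the $P_i$. It contains the triplets of $L$.

Any $\ell$ members of $\Gamma$ hold in a common $P_i$, since $q>2\ell$. The conclusion of a sound inference from them is therefore satisfied by the support of that $P_i$. It is also implied by $L$, by Theorem 1. Lemma 6 then places it in $\Gamma$.

So $\Gamma$ contains everything derivable. But $I(x,G,S)$ is implied by $L$, by Lemma 4 and (S2), and it fails in every $P_i$. QED.

**Corollary 2:** No finite set of sound rules without auxiliary variables derives all consequences of the lists with two extra boundaries, either for distributions or for relations.

## CONCLUSIONS

The completeness of the semi-graphoid axioms for causal input lists survives the addition of one tail boundary, and of any number of them as long as no two lie on a common directed path. In that range d-separation still decides implication, once the DAG is adapted to the conditioning set. Two extra boundaries on one path suffice to make implication PSPACE-complete, to rule out a finite axiomatization, and to defeat every linear error bound. A common ordering keeps the problem in polynomial space however many boundaries are given. All of this concerns finite domains; continuous distributions are not treated here.
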